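# Reed-Solomon pools in lexicographic order: exact optimality over large fields and its limits

Claude

*Autonomous unpublished manuscript*

A Reed-Solomon pooling design with $m$ layers of $q$ pools is usually built by listing polynomials lexicographically and keeping the first $n$. We ask whether any design with the same layers produces fewer false positives on average, when $d$ random specimens are positive and the assays are noiseless. We consider designs made of $a$ whole modules, so that $n=aq^s$ with $s<m$. Suppose that $a>d$ or $a\ge4m$, and that $q$ exceeds a polynomial in $m$. We prove that the lexicographic design is exactly optimal among well-balanced layered designs for all $d\le mq$, and among all layered designs for $d$ up to a small constant times $q$. For fixed $m>s\ge2$ and large $q$, that constant can be any number below $\ln2$. The conditions $a>d$ and $d<q\ln2$ are both nearly sharp. Under similar conditions, Steiner systems are optimal among all designs of their size and column weight.

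combinatorial group testing | average disjunctness | Reed-Solomon codes | orthogonal arrays | Steiner systems

## Significance

Reed-Solomon designs are known to compete with random designs asymptotically. We show that over large fields, with enough modules and not too many positives, no assignment of specimens to the same layers lowers the expected number of false positives at all. One design is optimal throughout this range, so the number of positives need not be known exactly.

## Introduction

Erlich et al. [9] adapted the Reed-Solomon (RS) designs of Kautz and Singleton [11] to biological screens. Each specimen is a polynomial over $\mathbb F_q$, and in each of $m$ layers it joins the pool named by one of its values. The naive decoder reports every specimen whose pools are all positive.

For ease of pooling, they assign the polynomials in lexicographic order. In their simulations this choice also decoded better than a random selection of columns. *Is the lexicographic design the best one?*

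We measure a design by its expected number of false positives. This is a traditional criterion [6], and it counts the retests spent on negative specimens. It is also the quantity through which [9, Proposition 5] bounds average disjunctness. A related optimization problem for Bloom filters appears in [8].

Barg and Mazumdar [4] bounded this quantity from above using the dual distance. Inan et al. [10] showed that RS designs need only $O(d\log n)$ pools when $d=\Omega(\log^2n)$. Tran and Scarlett [15] lowered the leading constant to that of the best known random designs for this decoder. These results do not identify an optimal design of a given size. The lower bounds of [14, 1], for independent positives, use the FKG inequality, which loses information when specimens share several pools. Exact results are known for the worst case [3], and for energies summed over *pairs* of codewords [7]. A false positive involves $d+1$ codewords, and for nonlinear designs pair statistics do not determine its probability.

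## Challenges and Results

Throughout, $1\le s<m\le q$, $2\le a\le q$, and $n=aq^s$. The design $R$ consists of the first $n$ polynomials, that is, of $a$ modules of $q^s$ polynomials with a common coefficient in degree $s$. A competitor may put each specimen in any one pool of each layer. Proofs are in the Appendix.

**Linear and random competitors.** Over every field, if $d\le(1-m/q)n$, then $R$ is at least as good as every well-balanced additive code. If also $d\le q$, it is at least as good as a random selection of RS columns, averaged over the selection (Theorem 1). For example, take $q=16$, $m=6$, $n=512$ and $d=3$. Then $R$ has about $3.5\times10^{-4}$ expected false positives, while 512 random columns out of 4096 have about $2.3\times10^{-3}$.

**Arbitrary competitors.** The main difficulty is that a nonlinear design can protect some specimens at the expense of others. Theorem 2, our main result, shows that this does not pay. It assumes, for an absolute constant $C_0$, that
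$$a\ge4m\ \text{ and }\ q\ge C_0s^2m,\qquad\text{or}\qquad a>d\ \text{ and }\ q\ge C_0m^6. \tag{1}$$
Then $R$ is optimal among all layered designs for $d\le q/C_0$, and among well-balanced ones for $d\le mq$. The latter statement covers the regime $a=q$, $m=\Theta(\log n)$, $d=\Theta(q)$ of [10, 15], once $q$ exceeds a large multiple of $\log^3n$.

**Designs without layers.** A Steiner system $S(s+1,m,t)$ with $t\ge C_0s^2m^2$ is optimal among all designs with the same pools, number of specimens and column weight, for $d\le t/(C_0m)$ (Theorem 3). For fixed $s,m$, these systems exist for all large $t$ meeting the divisibility conditions [12].

## Where optimality ends

Fix $m>s\ge2$, assume $a>d$ or $a\ge4m$, and let $q$ be large. Then $R$ stays optimal among all layered designs up to $d=(\ln2-\varepsilon)q$, where almost half the pools are positive (Theorem 4). At $d\sim\frac m{m-1}q\ln2$, an unbalanced design does better. Too few modules also break optimality: if $m=ds$, $a<d$ and $q$ is large, then $R$ has false positives and another design has none (Proposition 3).

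We leave the boundary case $a=d<4m$ open. Our constant $C_0=10^8$ is not optimized, so at $q=16$ only Theorem 1 applies. All results concern the expected number of false positives, rather than the probability that there is at least one.

## Appendix

### Mathematical background and definitions

**Definition 1** (Layered design). A *layered design* $M$ is a list of $n$ words in $\mathbb F_q^m$, with repetitions allowed. It is *well-balanced* if every pool has $n/q$ specimens. For a uniformly random $d$-set $\Lambda$ of specimens, $\mathrm{FP}(M)$ is the expected number of $x\notin\Lambda$ all of whose pools meet $\Lambda$.

Let $F_x$ be the probability that $x$ is a false positive, given $x\notin\Lambda$. Then $\mathrm{FP}(M)=(n-d)\,\mathbb E_xF_x$, where $x$ is uniform.

**Definition 2** (Tight design). For $A\subseteq[m]$, an *$A$-cell* is a choice of one pool in each layer of $A$. Its *load* is the number of specimens lying in all these pools. A design is *tight* if every cell with $|A|=s$ has load $a$, and no two specimens share more than $s$ pools.

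Polynomial interpolation shows that $R$ is tight. In any design, the mean load of the $A$-cells is $\lambda_{|A|}=n/q^{|A|}$.

Fix a specimen $x$. The *trace* of another specimen is the set of layers where it shares a pool with $x$. A *profile* is a function on nonempty subsets of $[m]$. The profile $N^x$ counts at $A$ the traces containing $A$. In a tight design, every specimen has the profile
$$N_0(A)=\lambda_{|A|}-1\quad(|A|\le s),\qquad N_0(A)=0\quad(|A|>s).$$

Put $w_i=1/(n-i)$. A random $d$-set of the other specimens avoids $W$ given ones with probability $\prod_{i=1}^d(1-w_iW)$. Inclusion-exclusion therefore gives $F_x=F(N^x)$, where
$$F(N)=\sum_{T\subseteq[m]}(-1)^{|T|}\prod_{i=1}^d\Big(1+w_i\sum_{\emptyset\ne A\subseteq T}(-1)^{|A|}N(A)\Big).\tag{2}$$

Call $N$ *realizable* if $N(A)=\sum_{B\supseteq A}\omega(B)$ for weights $\omega\ge0$ on nonempty sets, of total at most $n-d$. Its *draws* are independent sets $Y_1,\dots,Y_d$, where $Y_i=B$ with probability $w_i\omega(B)$ and $Y_i$ is otherwise empty. The $i$th factor in (2) is $\Pr(Y_i\cap T=\emptyset)$, so $F(N)$ is the probability that the draws cover $[m]$.

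### Linear and random designs

We start with a Lindeberg-style replacement.

**Lemma 1.** *Let $(Y_i)$ and $(Y_i')$ be two sequences of $d$ independent random subsets of $[m]$. If $\Pr(A\subseteq Y_i)\le\Pr(A\subseteq Y'_i)$ for all $A,i$, then $(Y_i')$ is at least as likely to cover $[m]$.*

*Proof.* Replace the sets one at a time. Step $i$ adds
$$\sum_A\Pr(\text{the other sets leave exactly }A\text{ uncovered})\big(\Pr(A\subseteq Y'_i)-\Pr(A\subseteq Y_i)\big)\ge0.\qquad\square$$

**Theorem 1.** *Let $d\le(1-m/q)n$. Then $\mathrm{FP}(R)\le\mathrm{FP}(M)$ for every well-balanced additive subgroup $M\subseteq\mathbb F_q^m$ of size $n$. If also $d\le q$, then $\mathrm{FP}(R)\le\mathbb E\,\mathrm{FP}(M)$ for a uniformly random $n$-subset $M$ of a length-$m$ RS code of dimension greater than $s$.*

*Proof.* In a well-balanced design at most $mn/q$ traces are nonempty, so all profiles are realizable. In a subgroup, $N^x(A)+1$ is the size of the kernel of the projection to $A$. Hence $N^x\ge N_0$, and Lemma 1 applies.

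For a random subset, the expected value of $\mathbb E_xF_x$ equals its value in the whole code, which has size $n'\ge n$. For $1\le|A|\le s$, the $i$th draw of that code contains $A$ with probability $(n'q^{-|A|}-1)/(n'-i)$. This is nondecreasing in $n'$ because $i\le q$. Apply Lemma 1 again. □

### Spread profiles

For a general design, $N^x$ may be smaller than $N_0$ on some sets. We will join $N_0$ to a profile below $N^x$ by a path along which $F$ is convex. We then show that the initial slope is nonnegative on average over $x$.

**Definition 3** (Spread profile). A profile $N$ is *$(L,\eta)$-spread* if $0\le N\le LN_0$ and $N(A\cup\{\ell\})\le\eta N(A)$ for all nonempty $A$ and $\ell\notin A$. Whenever we use this term, we assume $L\ge1$, $m\eta\le1/2$, $q\ge4Lm$ and $d\le n/2$.

**Lemma 2.** *A spread profile $N$ is realizable, with $\omega(B)\ge N(B)/2$ and total weight below $n/2$. If $N\le N^x$, then $F(N)\le F_x$.*

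*Proof.* Möbius inversion gives $\omega(B)=S_0-S_1+\cdots$, where $S_j$ sums $N$ over the supersets of $B$ with $j$ extra elements. Since $S_{j+1}\le m\eta S_j$, we have $\omega(B)\ge N(B)/2$. The total weight is at most
$$\sum_A\lceil N(A)\rceil<Ln\big((1+1/q)^m-1\big)\le n/2.$$

For each $A$, mark $\lceil N(A)\rceil$ specimens whose traces contain $A$. Replace all unmarked traces by $\emptyset$. This cannot increase the covering probability, and it leaves a realizable profile that dominates $N$. Apply Lemma 1. □

Let $U_i$ be the set left uncovered by the draws other than $Y_i$. Define $U_{ij}$ likewise, omitting two draws. If the draws cover $[m]$, let $\mathcal P$ be the family of nonempty sets $U_i$. Otherwise let $\mathcal P$ be empty. The members of $\mathcal P$ are disjoint, and there are at most $\min(d,m)$ of them. For a spread profile, each has size at most $s$.

The first identity below is a version of the Margulis-Russo formula. The second-order bound is the key step.

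**Lemma 3.** *Let $N_\tau$ be a smooth path of $(6,\eta)$-spread profiles, positive on sets of size at most $s$. On those sets put $v(A)=(\ln N_\tau(A))'$, where primes denote derivatives in $\tau$. If $\kappa\ge16sm\eta+48d/q$, then along the path*
$$F'=\mathbb E\sum_{A\in\mathcal P}v(A),\qquad F''\ge\mathbb E\Big[\Big(\sum_{A\in\mathcal P}v(A)\Big)^2+\sum_{A\in\mathcal P}\big(v'(A)-\kappa v(A)^2\big)\Big].\tag{3}$$
*If $v$ vanishes on singletons, $d/q$ may be replaced by $sd/q^2$.*

*Proof.* Write $N=N_\tau$, and define
$$p(A)=\Pr(A\in\mathcal P)=N(A)\sum_iw_i\Pr(U_i=A),$$
$$V(T)=\sum_{i\ne j}w_iw_j\Pr(U_{ij}=T),\qquad g(A,B)=N(A)N(B)V(A\cup B).$$
Differentiating (2) and applying inclusion-exclusion gives
$$N(A)\frac{\partial F}{\partial N(A)}=p(A),\qquad \frac{\partial^2F}{\partial N(A)\,\partial N(B)}=(-1)^{|A\cap B|}V(A\cup B).$$
This proves the formula for $F'$.

For disjoint $A,B$, let $p(A,B)=\Pr(A,B\in\mathcal P)$. The difference $F''-\mathbb E[(\sum_{\mathcal P}v)^2+\sum_{\mathcal P}v']$ equals
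$$\sum_{A\cap B=\emptyset}\big(g(A,B)-p(A,B)\big)v(A)v(B)+\sum_{A\cap B\ne\emptyset}(-1)^{|A\cap B|}g(A,B)v(A)v(B).$$
Use $2|v(A)v(B)|\le\theta v(A)^2+\theta^{-1}v(B)^2$, with $\theta=1$ in the first sum and $\theta=|B|/|A|$ in the second. By symmetry, it suffices to show for each $A$ that
$$\sum_{B\cap A=\emptyset}|g(A,B)-p(A,B)|+\sum_{B\cap A\ne\emptyset}\frac{|B|}{|A|}g(A,B)\le\kappa\,p(A).\tag{4}$$

For nonempty $E$ disjoint from $A$, let $N(E;A)$ be the total weight of the sets that contain $E$ and miss $A$. Spreadness gives $N(E;A)\ge(1-s\eta)N(E)\ge N(E)/2$. Moreover,
$$w_jN(E;A)\Pr(U_{ij}=A\cup E)=\Pr(U_i=A,\ U_{ij}\setminus U_i=E).$$
For fixed $i$, the sets $U_{ij}\setminus U_i$ are disjoint, so their sizes sum to at most $m$. Multiplying by $|E|w_iN(A)$ and summing over $i,j,E$, we obtain
$$\sum_{E\cap A=\emptyset}|E|\,g(A,E)\le2m\,p(A).\tag{5}$$

*Sets $B$ disjoint from $A$.* Conditioning on $U_{ij}$ gives
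$$p(A,B)=\sum_{C\cap(A\cup B)=\emptyset}V(A\cup B\cup C)\,N(A\cup C;B)\,N(B\cup C;A).$$
The term $C=\emptyset$ differs from $g(A,B)$ by at most $2s\eta\,g(A,B)$. By (5), these differences sum to at most $4sm\eta\,p(A)$. Every other term is at most $\eta^{|C|}g(A,E)$, where $E=B\cup C$. Since $\sum_{\emptyset\ne C\subseteq E}\eta^{|C|}\le2\eta|E|$, these terms sum to at most $4m\eta\,p(A)$.

*Sets $B$ meeting both $A$ and its complement.* Put $C=B\cap A$ and $E=B\setminus A$. Then $|B|\le2|C||E|$ and $g(A,B)\le\eta^{|C|}g(A,E)$. Since $\sum_{C\subseteq A}|C|\eta^{|C|}\le2\eta|A|$, (5) bounds their contribution by $8m\eta\,p(A)$.

*Sets $B\subseteq A$.* A draw meets $A$ with probability at most $12m/q\le1/2$, so $\Pr(U_{ij}=A)\le2\Pr(U_i=A)$. Using $w_j\le2/n$, we get
$$g(A,B)\le(4d/n)N(B)\,p(A)\le24d\,q^{-|B|}p(A).$$
Now $\sum_{B\subseteq A}(|B|/|A|)q^{-|B|}=q^{-1}(1+1/q)^{|A|-1}\le2/q$. These sets thus contribute at most $48(d/q)p(A)$, and (4) follows.

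If $v$ vanishes on singletons, discard all pairs involving a singleton at the outset. The last sum then runs over $|B|\ge2$ and is at most $2s/q^2$. □

### A convex path

We use two choices of parameters. In both, $K=160s+24/r_0$ and $\eta=K/q$.

| Case | $h$ | $b$ | $\kappa$ | $r_0$ |
|---|---|---|---|---|
| I: $a\ge4m$ | $m$ | $2m$ | $1/10$ | $1/64$ |
| II: $2\le d<a<4m$ | $d$ | $a$ | $1/(2a^3)$ | $1/(64a)$ |

Thus $|\mathcal P|\le h$ and $b\le a$. Set
$$c=\frac a{a-1}\le\frac32,\qquad \bar c=\frac c{1-\kappa c},\qquad H=(h-1)\bar c,\qquad\beta=b-H.$$
In Case I, $\bar c<1.3$, so $\beta\ge0.7m+1.3$. In Case II, $\bar c\le c+3\kappa$, so $\beta\ge1+\frac1{a-1}-3\kappa a\ge1+\frac1{2a}$. In both cases,
$$\beta>1\quad\text{and}\quad\beta(\beta-1)\ge\kappa b^2.\tag{6}$$

Let $\phi(u)=(1-u^{-\kappa})/\kappa$. This function increases in $u$ and is nonincreasing in $\kappa$. Hence $2(1-u^{-1/2})\le\phi(u)\le\ln u$, and $u_*=\phi^{-1}(c)$ lies in $(1,6)$.

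Fix $x$. For $1\le|A|\le s$, let $\rho(A)=N^x(A)/N_0(A)$, and let $Z$ be the family of sets with $\rho(A)=0$. Put $\rho^*=1$ on $Z$ and $\rho^*=\min(\rho,u_*)$ elsewhere. Define
$$\tilde\rho(A)=\min_{\emptyset\ne B\subseteq A}K^{|A\setminus B|}\rho^*(B),\qquad\sigma_x(A)=\phi(\tilde\rho(A))-b\,\mathbf 1_Z(A).$$
For $0\le\tau\le1$, let $N_\tau$ vanish on sets of size greater than $s$, and otherwise put
$$N_\tau(A)=N_0(A)\,\big(1-\tau+\tau\tilde\rho(A)^{-\kappa}\big)^{-1/\kappa}\,\big((1-\tau)^\beta e^{-H\tau}\big)^{\mathbf 1_Z(A)},\tag{7}$$
where the last factor is 1 outside $Z$.

Adding a layer to $A$ multiplies these three factors by at most $1/q$, $K$ and $1$, respectively. Indeed, $\tilde\rho(A\cup\{\ell\})\le K\tilde\rho(A)$, and $Z$ is closed under taking supersets of size at most $s$. The middle factor is at most 6. So the path is $(6,\eta)$-spread, and it ends at a profile $N_1\le N^x$.

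Write $p_0(A)$ for $p(A)$ at $N_0$. It does not depend on $x$.

**Proposition 1.** *Assume (1) and $d\ge2$. Suppose $d\le q/C_0$, or $M$ is well-balanced and $d\le mq$. Then every specimen satisfies*
$$F_x\ge F(N_0)+\sum_{1\le|A|\le s}p_0(A)\,\sigma_x(A).$$

*Proof.* In Case I, $K\le1696s$. In Case II, $K\le6304m$, $\kappa\ge1/(128m^3)$ and $d<4m$. If $M$ is well-balanced, the path is constant on singletons. These facts show that $C_0=10^8$ meets the requirements of Definition 3 and Lemma 3.

The logarithmic derivative of the middle factor in (7) is $\tilde v=\phi(\tilde\rho)/(1-\kappa\tau\phi(\tilde\rho))$. It satisfies $\tilde v'=\kappa\tilde v^2$ and $\tilde v\le\bar c$, with $\tilde v\le0$ on $Z$. Outside $Z$ we thus have $v'-\kappa v^2=0$. So the bracket in (3) is nonnegative if $\mathcal P$ misses $Z$.

For $A\in Z$ and $\tau<1$, put $y_A=\beta/(1-\tau)-\tilde v(A)\ge\beta$. Then
$$v(A)=-(y_A+H),\qquad|v(A)|\le by_A/\beta,\qquad v'(A)\ge-y_A^2/\beta.$$
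If $\mathcal P$ meets $Z$, its members outside $Z$ contribute at most $(h-1)\bar c=H$ to $\sum_{\mathcal P}v$. Hence $\sum_{\mathcal P}v\le-\sum_{\mathcal P\cap Z}y_A$. By (6), the bracket is at least
$$\sum_{A\in\mathcal P\cap Z}y_A^2\Big(1-\frac1\beta-\frac{\kappa b^2}{\beta^2}\Big)\ge0.$$

So $F(N_\tau)$ is convex on $[0,1)$ and continuous at 1, and it lies above its tangent at 0. There $v=\sigma_x$. Finally, $F_x\ge F(N_1)$ by Lemma 2. □

### Averaging over specimens

The next argument combines the count of singly occupied cells in [5] with size-biased convexity, as in [2]. It must also pay for the loss from replacing $\rho^*$ by $\tilde\rho$.

**Proposition 2.** *In either case of the table, every layered design has $\mathbb E_x\sigma_x(A)\ge0$ for $1\le|A|\le s$. Equality forces all $A$-cells to have equal loads.*

*Proof.* Let $\lambda=\lambda_{|A|}\ge a\ge3$. For a cell of load $z$, write $r=z/\lambda$ and $\rho=(z-1)/(\lambda-1)$. Note that $r\le2\rho$ when $z\ge2$. Let $\langle\cdot\rangle$ denote the uniform average over cells. Then $\langle\rho\rangle=1$, and a function $G$ of the cell containing $x$ has $\mathbb E_xG=\langle rG\rangle$.

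*The gain.* Define $\sigma^*$ as $\sigma_x(A)$ with $\rho^*$ in place of $\tilde\rho$. It equals $-b$ if $z=1$, and $\min(\phi(\rho),c)$ if $z\ge2$. Put $\Gamma=r\sigma^*-(\rho-1)$, reading $r\sigma^*=0$ on empty cells. Then $\mathbb E_x\sigma^*=\langle\Gamma\rangle$. We claim that
$$\Gamma\ge0,\qquad\Gamma>0\text{ unless }z\in\{1,\lambda\},\qquad\Gamma\ge\tfrac12\text{ if }r\le r_0.\tag{8}$$
For $z=0$ we have $\Gamma>1$. For $z=1$ we have $\Gamma=1-br$, and (8) follows from the table.

For $z\ge2$, put
$$\psi=\frac{\rho-1}r=\frac\lambda{\lambda-1}\Big(1-\frac\lambda z\Big)<c,$$
so that $\Gamma=r(\sigma^*-\psi)$. Both $\phi(\rho)$ and $\psi$ vanish at $z=\lambda$. The ratio of their derivatives in $z$ is $J(z)/J(\lambda)$, where $J(z)=z^2/(z-1)^{1+\kappa}$. The function $J$ decreases until $2/(1-\kappa)<3$ and then increases, and $J(2)=4<J(3)$. So the ratio is below 1 on $[2,\lambda)$ and above 1 beyond $\lambda$. Hence $\phi(\rho)>\psi$ for $z\ne\lambda$. If $r\le r_0$, then $\rho\le r\le1/64$ and $\Gamma\ge1-4\sqrt\rho\ge1/2$. This proves (8).

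*The loss.* By the definition of $\tilde\rho$,
$$\sigma^*-\sigma_x(A)\le\sum_{\emptyset\ne B\subsetneq A,\ B\notin Z}\big(c-\phi(K^{|A\setminus B|}\rho(B))\big)_+.$$
Fix $B$ and let $j=|A\setminus B|$. On a $B$-cell of load at least 2, with values $r_B,\rho_B$, put $u=K^j\rho_B$. The summand vanishes unless $u<6$. In that case $r_B<12/K\le r_0/2$, and
$$r_B\,(c-\phi(u))_+\le2uK^{-j}\cdot2u^{-1/2}\le10K^{-j}.$$

The mean of $r$ over the $A$-cells extending this cell is $r_B$. By Markov's inequality, at least half of them have $r\le r_0$. Let $\gamma$ be the fraction of all $A$-cells with $r\le r_0$. Then at most a fraction $2\gamma$ of the $B$-cells contribute. Summing over $B$ and using (8),
$$\mathbb E_x\big(\sigma^*-\sigma_x(A)\big)\le20\gamma\big((1+1/K)^s-1\big)\le\gamma/4\le\langle\Gamma\rangle/2.$$
Thus $\mathbb E_x\sigma_x(A)\ge\langle\Gamma\rangle/2\ge0$. Equality forces every load to be 1 or $\lambda$. Their mean is $\lambda$, so all equal $\lambda$. □

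The two propositions give the main result.

**Theorem 2.** *Assume (1), and let $M$ be a layered design. Suppose $d\le q/C_0$, or $M$ is well-balanced and $d\le mq$. Then $\mathrm{FP}(R)\le\mathrm{FP}(M)$. If $ds\ge m$, equality holds exactly when $M$ is tight.*

*Proof.* If $ds<m$, then $\mathrm{FP}(R)=0$. Otherwise $d\ge2$, and the inequality follows by averaging Proposition 1 and applying Proposition 2. Tight designs give equality because all their profiles are $N_0$.

For the converse, consider the draws of $N_0$. By Lemma 2, each set of size at most $s$, including $\emptyset$, occurs with positive probability. Since $ds\ge m$, it follows that $\Pr(U_1=A)>0$ whenever $|A|\ge s$. In particular, $p_0(A)>0$ for $|A|=s$.

By Proposition 2, equality therefore forces load $a$ in all cells with $|A|=s$. Then $M$ is well-balanced, and each $N^x$ is realizable and dominates $N_0$. If some $N^x$ were positive on an $(s+1)$-set, the first replacement in Lemma 1 would be strict. So $M$ is tight. □

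### Steiner systems

In a Steiner system $S(s+1,m,t)$, each specimen joins $m$ of $t$ pools, and any $s+1$ pools have exactly one specimen in common.

**Theorem 3.** *Let $S$ be such a system, with $1\le s<m$ and $t\ge C_0s^2m^2$. Let $M$ be any design with $t$ pools, as many specimens as $S$, and exactly $m$ pools per specimen. Suppose $d\le t/(C_0m)$, or $M$ has equal pool sizes and $d\le t$. Then $\mathrm{FP}(S)\le\mathrm{FP}(M)$.*

*Proof.* Let $n$ be the number of specimens. Redefine $q=t/m$, $\lambda_j=n\binom mj/\binom tj$ and $a=\lambda_s=(t-s)/(m-s)\ge4m$. Then $\lambda_1=n/q$ and $\lambda_{j+1}\le\lambda_j/q$, which is all that Lemmas 2 and 3 and Proposition 1 require.

Label the pools of $x$ by $[m]$ in a uniformly random order, and include this order in $\mathbb E_x$. Every profile in $S$ is $N_0$. Let an $A$-cell be an injective map from $A$ to the pools. The mean load is $\lambda_{|A|}$, and $x$ falls in a cell with probability proportional to its load. Double counting shows that $r_B$ is again the mean of $r$ over the extensions of a $B$-cell. So the proof of Proposition 2 applies unchanged, and we average as before. □

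### The threshold $\ln2$

Let $\chi(\mu)=-\ln(1-e^{-\mu})-\mu/(e^\mu-1)$. With $u=e^{-\mu}$, we have $(1-u)\chi=u\ln u-(1-u)\ln(1-u)$. The right side is antisymmetric about $1/2$, strictly concave on $(1/2,1)$, and zero at both ends of that interval. Thus $\chi$ is positive below $\ln2$ and negative above it.

**Theorem 4.** *Fix $m>s\ge2$ and $\varepsilon>0$, and let $q$ be sufficiently large. If $d\le(\ln2-\varepsilon)q$, and $a>d$ or $a\ge4m$, then $\mathrm{FP}(R)\le\mathrm{FP}(M)$ for every layered design $M$.*

*Proof.* Suppose there are counterexamples with $q\to\infty$. By Theorem 2, we may pass to a subsequence with $d/q\to\mu\in(0,\ln2)$ and $a\ge4m$. We use the parameters of Case I.

*The limit.* Regard (2) as a polynomial in $\xi_A=qN(A)/n$, for $|A|\le s$. Since $d/n\to0$, it converges locally uniformly in complex variables, and hence with all derivatives, to
$$\sum_T(-1)^{|T|}\exp\Big(\mu\sum_{\emptyset\ne A\subseteq T}(-1)^{|A|}\xi_A\Big).\tag{9}$$
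The point $\xi^0$ representing $N_0$ tends to 1 on singletons and is at most $1/q$ elsewhere. Therefore
$$F(N_0)\to(1-e^{-\mu})^m,\qquad p_0(A)/\xi_A^0\to\mu e^{-\mu|A|}(1-e^{-\mu})^{m-|A|}>0.\tag{10}$$

*Singletons.* Let $f(u)=(1-e^{-\mu u})/(1-e^{-\mu})$, $\alpha=\mu/(e^\mu-1)$ and $\Phi(u)=\ln f(u)-\alpha(1-1/u)$. Then $\Phi(1)=0$ and
$$\Phi'(u)=\frac{k(\mu u)-k(\mu)}{\mu u^2},\qquad k(y)=\frac{y^2}{e^y-1}.$$
The sign of $k'$ is that of $2(1-e^{-y})-y$, so $k$ increases up to a point beyond 1 and then decreases. Hence $\Phi$ decreases on $(0,1)$, has $\Phi''(1)>0$, and afterwards rises and then falls to $\chi(\mu)>0$.

Choose $L\ge6$ with $\ln f(L)>\alpha$, and write $\hat u_\ell=\min(u_\ell,L)$. By the above and $e^y\ge1+y$, the function
$$\prod_\ell f(\hat u_\ell)-1-\alpha\sum_\ell(1-1/u_\ell)\tag{11}$$
is positive on $(0,\infty]^m$ except at $\mathbf 1$, where its Hessian is positive definite.

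Let $G(\hat u)$ be the value of $F$ when each $N_0(\{\ell\})$ is multiplied by $\hat u_\ell$. Let $\psi(u)=\lambda_1(u-1)/(1+(\lambda_1-1)u)$. We claim that for some $c_1\in(0,1)$, all large $q$, and all $u\in[0,\infty)^m$,
$$G(\hat u)-F(N_0)-\sum_\ell p_0(\{\ell\})\psi(u_\ell)\ge c_1\|\hat u-\mathbf 1\|^2.\tag{12}$$
Indeed, $\lambda_1\to\infty$, so the left side converges to a positive multiple of (11). The convergence is uniform on $[\delta,\infty]^m$ for every $\delta>0$, and holds in $C^2$ near $\mathbf 1$. For every $q$, the left side and its gradient vanish at $\mathbf 1$. This proves (12) on $[\delta,\infty)^m$. If $\delta$ is small enough and some $u_\ell<\delta$, then $-\psi(u_\ell)\ge1/\delta-2$ dominates, because all other terms are bounded below. The claim follows.

*Larger sets.* Fix $x$ and take $u_\ell=\rho(\{\ell\})$. Let $N$ equal $\hat u_\ell N_0(\{\ell\})$ on singletons, and equal $N_1$ from (7) elsewhere. This profile is $(L,\eta)$-spread and lies below $N^x$.

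For $2\le|A|\le s$, put $u_A=N_1(A)/N_0(A)$ and $\Delta_A=\xi_A^0(u_A-1)$. Lemma 2 and Taylor's theorem give, uniformly in $x$,
$$F_x\ge G(\hat u)+\sum_{2\le|A|\le s}p_0(A)(u_A-1)-O\big(\|\Delta\|\,\|\hat u-\mathbf 1\|+\|\Delta\|^2\big).$$
The error is at most $c_1\|\hat u-\mathbf 1\|^2+O(\|\Delta\|^2)$. By (10), $\Delta_A^2=O(1/q)\,p_0(A)(u_A-1)^2$.

For large $q$, the expression $u_A-1-O(1/q)(u_A-1)^2$ is at least $\ln u_A$ when $0<u_A\le6$, and at least $-b$ when $u_A=0$. In both cases it is at least $\sigma_x(A)$. Combining this with (12),
$$F_x\ge F(N_0)+\sum_\ell p_0(\{\ell\})\psi(u_\ell)+\sum_{2\le|A|\le s}p_0(A)\sigma_x(A).$$

The last sum has nonnegative mean by Proposition 2. In the notation of its proof, $\mathbb E_x\psi(u_\ell)=\langle(\rho-1)\mathbf 1_{z\ge1}\rangle\ge0$. Thus $\mathbb E_xF_x\ge F(N_0)$, a contradiction. □

### Designs that do better

Liu, Ma and Shangguan [13, Theorem 1.5], answering a question of Blackburn [5], proved a result whose case $m=ds$ reads as follows. For fixed $d\ge2$ and $s$, and $q\to\infty$, there is a $d$-disjunct layered design with at least
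$$(1-o(1))\,q^s\binom ms\Big/\Big(\binom ms-X\Big)$$
specimens. Here $X$ is the largest size of a family of $s$-subsets of $[m]$ with no $d$ pairwise disjoint members.

**Proposition 3.** *Fix $m$ and $s$, and let $q\to\infty$. Some layered design eventually has smaller $\mathrm{FP}$ than $R$ in each of these cases:*

*(i) $m=ds$ and $2\le a<d$;*

*(ii) $s\ge2$ and $d/q\to\mu$, where $\frac m{m-1}\ln2\le\mu<\infty$.*

*Proof.* (i) The sets avoiding one layer show that $X\ge\binom{m-1}s$. So there is a $d$-disjunct design with at least $(d-o(1))q^s\ge n$ specimens. Any $n$ of them give $\mathrm{FP}=0$. In $R$, every $s$-set is the trace of $a-1\ge1$ specimens. A partition of $[m]$ into $d$ such sets shows that $\mathrm{FP}(R)>0$.

(ii) Reserve one pool in each layer. Let each specimen independently choose a uniformly random layer and join its reserved pool. In every other layer, let it join an independent uniformly random unreserved pool.

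Another specimen hits a given unreserved pool of $x$ with probability $\frac{m-1}{m(q-1)}$, and hits two of them with probability $O(q^{-2})$. Put $\mu'=\mu(m-1)/m\ge\ln2$. By inclusion-exclusion, the expected value of $F_x$ is at most $(1-e^{-\mu'})^{m-1}+o(1)$.

The function $y\ln(1-e^{-y})$ has derivative $-\chi(y)$, which is positive for $y>\ln2$. Hence $(1-e^{-\mu'})^{m-1}<(1-e^{-\mu})^m$. The limit (9) holds for every finite $\mu$, so the right side is the limit of $F(N_0)$. Some outcome of the construction therefore beats $R$. □
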